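# How many polynomial constraints make an algebraic model generically identifiable?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Hu and Cournède asked how many constraints, and of what types, give a nonidentifiable model a unique estimate. We study this question for *algebraic models*, whose observational equivalence is described by a rational map. The constraints must leave exactly one feasible parameter vector for almost every function of the model. For a model with $p$ parameters and rank $1\le r<p$, we prove that $p-r$ polynomial equations and at most $r$ strict polynomial inequalities always suffice. The least number of inequalities lies between a local invariant $\kappa$ and $\kappa+\lceil\log_2(r+1)\rceil+1$, and the logarithmic term cannot be removed. When the ambiguity comes from a compact linear group acting generically freely, $\kappa$ is the 2-rank of the group. For a damped radial basis function network with $n$ units, written in exponential coordinates, the least number is $n/2+O(\log n)$, about half the customary one. Redundancy is essential. We exhibit a six-parameter hybrid network with $r=p$ whose physical parameter cannot be made unique by any finite system of analytic constraints that retains almost all of its functions.

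*Keywords:* Identifiability; Parameter redundancy; Identifying constraints; Label switching; Hybrid neural network

## 1. Introduction

A model that fails an identifiability test has to be repaired before its parameters can be interpreted. Deleting parameters is often unacceptable, because they carry physical meaning. The usual alternative is to fix some scales, prescribe some signs and put some quantities in increasing order. At the end of their study of generalized constraint neural network (GCNN) models, Yang, Hu and Cournède [21] asked how many constraints, and of what types, are needed for a unique estimate.

The local answer is classical: a model with $p$ parameters and rank $r$ needs $p-r$ independent equations. These equations can leave several isolated solutions, and they can exclude functions that the model was meant to represent. A global answer must avoid both defects. We give one for algebraic models, with uniqueness required for almost every true parameter. It has three parts.

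- *Existence and number.* If $1\le r<p$, a repair by at most $p$ polynomial constraints always exists. For each such model, a local invariant determines the least number of inequalities up to an additive logarithm (Theorem 1). The logarithm is necessary (Theorem 3).
- *Symmetry.* For a generically free linear action of a compact group, the invariant is the 2-rank of the group (Theorem 2). It follows that the usual normalizations of covariance factorizations and shallow tanh networks use the fewest polynomial inequalities possible. For the damped network of [21] in exponential coordinates, ordering the units uses asymptotically twice as many as necessary.
- *Impossibility.* If $r=p$, a repair may not exist, even with analytic constraints and even if only the physical parameter has to be unique (Theorem 4). A finite ambiguity can thus be harder to remove than a continuous one.

Section 2 introduces the models. Section 3 defines identifying constraints and reviews earlier work. Section 4 proves the general bounds. Section 5 treats models with symmetry, Section 6 gives the impossibility result, and Section 7 concludes.

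## 2. GCNN models and algebraic models

A GCNN couples a partially known physical relationship with a neural sub-model. The main example of [21] multiplies a damping factor by a Gaussian radial basis function (RBF) network. Expanding the square in each Gaussian gives the *exponential coordinates*

$$
f(x,\theta)=e^{-\alpha x}\sum_{i=1}^n u_i\exp(\beta_i x-\gamma_i x^2), \tag{1}
$$

which we allow to take all real values. The function (1) is transcendental, but its observational equivalence is algebraic in the following sense.

**Definition 1** (*Algebraic model*). Let $\Theta=\{\theta\in\mathbb R^p:Q(\theta)\ne0\}$, where $Q$ is a nonzero polynomial. A model on $\Theta$ is *algebraic* if there is a map $\Phi$, with finitely many components in $\mathbb R[\theta,1/Q]$, such that for almost every $\theta^*$ and every $\theta\in\Theta$,

$$
f(\cdot,\theta)=f(\cdot,\theta^*)\iff\Phi(\theta)=\Phi(\theta^*).
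$$

Its *rank* $r$ is the generic rank of the Jacobian of $\Phi$, and its *deficiency* is $d=p-r$. We assume $r\ge1$ throughout. We call the model *parameter redundant* if $d\ge1$.

For (1), put $v_i=(\beta_i-\alpha,\gamma_i,u_i)$. Exponentials of distinct polynomials without constant term are linearly independent. A generic function (1) therefore determines exactly the unordered set $\{v_1,\dots,v_n\}$. We can take for $\Phi$ generators of the permutation-invariant polynomials in the $v_i$, and then $d=1$.

Other algebraic models include polynomial networks, linear state-space models and Gaussian models with rationally parameterized covariance.

## 3. Identifying constraints: basic concepts and existing methods

**Definition 2** (*Identifying system*). A system of real polynomial constraints

$$
e_1(\theta)=\dots=e_a(\theta)=0,\qquad g_1(\theta)>0,\ \dots,\ g_b(\theta)>0 \tag{2}
$$

is *identifying* if almost every $\theta^*$ is observationally equivalent to exactly one solution in $\Theta$. It is *regular* if, for almost every $\theta^*$, the Jacobian of $(\Phi,e_1,\dots,e_a)$ has rank $p$ at that solution. We write $b^*$ for the least $b$ over all identifying systems, with any number of equations, and put $b^*=\infty$ if there is none.

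This is the notion of exact identification used for structural vector autoregressions [17]. A regular system needs $a\ge d$. Without regularity, counting equations is pointless, since they can be merged into one sum of squares.

**Remark 1.** Uniqueness at *every* parameter is in general too much to ask. Consider two exchangeable units with three parameters each. Finitely many continuous constraints, strict or weak, define a set $O\cap F$ with $O$ open and $F$ closed. On a sphere $\{(v+u,v-u):|u|=\varepsilon\}$, the Borsuk–Ulam theorem gives an antipodal pair with equal distances to $F$ and equal distances to the complement of $O$. These two labelings are both feasible or both infeasible.

Rothenberg [16] established the rank condition for local identification under constraints. Estimation in redundant models is treated in [6], and later developments in machine learning are reviewed in [15]. Global normalizations have been studied for mixtures [19], feedforward networks [7], econometric models [10,17] and ambiguities given by a group [11].

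In real algebraic geometry, Bröcker and Scheiderer showed that a set defined by strict polynomial inequalities on an $r$-dimensional variety can be defined by $r$ of them [1,4]. Procesi and Schwarz [14] described the orbit space of a compact group by inequalities. The closest earlier result is due to Bröcker [5], who bounded the number of inequalities needed to describe an orbit space generically in terms of the group alone. For a finite group his number is the 2-rank. See [13] for constructive versions.

These results leave our question open for three reasons: (i) rank conditions say nothing about distant solutions or lost functions; (ii) normalizations for particular models give neither a general existence theorem nor optimality among all polynomial systems; (iii) the geometric theorems describe a *given* set, such as the image of $\Phi$, whereas we must choose one point in each fiber and make all the choices fit a single system (2).

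## 4. A local–global framework for parameter redundant models

Let $K$ be the function field of the Zariski closure of $\Phi(\Theta)$, and let $y$ be its tuple of coordinate functions. The *generic fiber* is the $K$-variety

$$
\mathcal Z=\{\theta:\ Q(\theta)\ne0,\ \Phi(\theta)=y\}.
$$

Its coordinate ring is a localization of $\mathbb R[\theta]$, so it is smooth, of dimension $d$.

We use four standard facts [1,4,12]. Here $F$ is any finite extension of $K$.

**(F1) Orderings.** The orderings of $F$ form a compact space $X(F)$. Write $R_P$ for the real closure at $P$. A first-order statement about $R_P$ with parameters in $F$ holds on a clopen (closed and open) set of $P$. The extensions of $P$ to a finite extension $F'$ correspond to the $F$-embeddings $F'\to R_P$. A first-order statement about $y$ holds at all real points outside a set of dimension less than $r$ if and only if it holds in $R_P$ for every $P\in X(K)$.

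**(F2) Places.** An ordering $P$ assigns to each $a\in F$ a limit in $\mathbb R\cup\{\infty\}$: the real number infinitely close to $a$, or $\infty$ if there is none. This assignment is the *real place* $\lambda(P)$. Under pointwise convergence the real places form a compact Hausdorff space $M(F)$, and $\lambda$ is continuous. Call $a$ *bounded* if it is finite at every real place. Given two disjoint closed subsets of $M(F)$, some nonzero bounded element is positive on the first and negative on the second.

**(F3) Baer–Krull theorem.** Let $\xi\in M(F)$ have value group $\Gamma_\xi$. Then $\Omega_\xi=\lambda^{-1}(\xi)$ is an affine space over $\mathbb F_2$, of dimension $\dim\Gamma_\xi/2\Gamma_\xi\le r$. Its affine functions are exactly the signs of the nonzero $a\in F$. The linear part of the sign of $a$ is the valuation of $a$ modulo $2\Gamma_\xi$.

**(F4) Bröcker's bound.** Every set $\{a_1>0,\dots,a_s>0\}\subset X(F)$ can be defined by $r$ such inequalities.

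If $\xi'$ lies above $\xi$ in a finite extension, the restriction $\Omega_{\xi'}\to\Omega_\xi$ is affine, and *the two spaces have the same dimension*. Indeed, the value groups $\Gamma\subset\Gamma'$ are torsion-free and the index is finite. Thus $[2\Gamma':2\Gamma]=[\Gamma':\Gamma]$, which gives $[\Gamma':2\Gamma']=[\Gamma:2\Gamma]$.

One may picture $\xi$ as a corner and $\Omega_\xi$ as the orthants meeting there. For example, let $y_1,\dots,y_r$ tend to zero, each faster than every power of the next. The $2^r$ choices of sign give the orderings above one place of $\mathbb R(y_1,\dots,y_r)$, called the *lexicographic place*.

Put $S=\{P\in X(K):\mathcal Z(R_P)\ne\emptyset\}$. A semialgebraic subset of $\Phi(\Theta)$ has a null preimage exactly when its dimension is less than $r$. Hence, by (F1),

$$
\text{(2) is identifying}\iff\text{it has exactly one solution in }\mathcal Z(R_P)\text{ for each }P\in S. \tag{3}
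$$

**Definition 3** (*Corner number*). A *branch* is a finite extension $F$ of $K$ together with a point $z\in\mathcal Z(F)$. An affine subspace of $\Omega_\xi$ is *liftable* if it lies in the image of $\Omega_{\xi'}$, for some branch and some $\xi'\in M(F)$ above $\xi$. The *corner number* $\kappa$ is the least $k\ge0$ such that, for every $\xi\in M(K)$, the set $S\cap\Omega_\xi$ is a disjoint union of liftable affine subspaces of codimension at most $k$.

Single points of $S$ are liftable, so $\kappa\le r$. For $\Phi=(\theta_1^2,\theta_2)$, the branch $\theta_1=\sqrt{y_1}$ lifts the two quadrants with $y_1>0$, which form a subspace of codimension one. The definition demands no compatibility between the choices made at different corners.

**Theorem 1.** (i) *Every algebraic model satisfies $b^*\ge\kappa$.*

(ii) *Every algebraic model with $d\ge1$ has a regular identifying system with $d$ equations and at most*

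$$
\min\{\,r,\ \kappa+\lceil\log_2(r+1)\rceil+1\,\}
$$

*inequalities. In particular, $p$ constraints suffice.*

**Proof of (i).** Let (2) be identifying and fix $\xi$. A point of $\mathcal Z(R_P)$ is a closed point $\zeta$ of $\mathcal Z$ together with an ordering of its residue field $K_\zeta$ extending $P$. Let $\zeta$ range over the closed points satisfying the equations, and let $\xi'$ range over the places of $K_\zeta$ above $\xi$. By (3), restriction is a bijection

$$
\bigsqcup_{\zeta,\xi'}\{P'\in\Omega_{\xi'}:g_1>0,\dots,g_b>0\}\longrightarrow S\cap\Omega_\xi. \tag{4}
$$

By (F3), each nonempty set on the left is affine of codimension at most $b$. It maps injectively and affinely between spaces of equal dimension. Its image is therefore liftable and has codimension at most $b$. □

For (ii), we first assemble the local choices on a finite collection of branches, and then realize the collection by one system.

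**Definition 4** (*Selection*). A *$k$-cell* is a branch $(F,z)$ together with a set

$$
W=\{g_1>0,\dots,g_k>0\}\cap\lambda^{-1}(O)\subset X(F),
$$

where $g_i\in F$ and $O$ is clopen in the compact set $\lambda(\{g_1>0,\dots,g_k>0\})$. A finite family of cells is a *selection* if restriction $\bigsqcup_jW_j\to S$ is a bijection.

The next proof uses the bound on the covering dimension of spaces of places (compare [2]). It also uses the link between open covers and decision trees, familiar from Smale's work [18].

**Lemma 1.** *Every algebraic model has a selection by $(\kappa+\ell)$-cells, where $\ell=\lceil\log_2(r+1)\rceil$.*

**Proof.** *Step 1: a choice at one place works nearby.* Fix $\xi$ and a partition $S\cap\Omega_\xi=\bigsqcup_jB_j$ as in Definition 3, with branch fields $F_j$ and places $\xi_j$. Choose an affine subspace $B_j'\subset\Omega_{\xi_j}$ mapping bijectively onto $B_j$. It has codimension at most $\kappa$, so it is cut out of $\Omega_{\xi_j}$ by inequalities $g_{j1},\dots,g_{j\kappa}>0$.

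Only finitely many places of $F_j$ lie above $\xi$. Choose a bounded $o_j\in F_j$ that is positive at $\xi_j$ and negative at the others. For $P\in X(K)$ put

$$
N(P)=\sum_j\#\{P'\in X(F_j)\text{ above }P:\ o_j,g_{j1},\dots,g_{j\kappa}>0\}.
$$

The functions $N$ and $1_S$ are locally constant by (F1), and they agree on $\Omega_\xi$. The set $\{N\ne1_S\}$ and the zero sets of the $o_j$ in $M(F_j)$ are compact, and their images in $M(K)$ miss $\xi$. So $\xi$ has an open neighborhood $U_\xi$ above which $N=1_S$ and no $o_j$ vanishes.

*Step 2: $r+1$ colors suffice.* By (F2) and compactness, there are bounded $u_1,\dots,u_s\in K$ such that the sets $\{u_i>0\}$ cover $M(K)$ and each lies in some $U_\xi$. The polynomial relations among the $u_i$ define an algebraic set of dimension at most $r$. Hence $(u_1,\dots,u_s)$ maps $M(K)$ into a compact semialgebraic set $T$ of dimension at most $r$, at every point of which some coordinate is positive.

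Triangulate $T$ so finely that, on each open vertex star of the barycentric subdivision, some coordinate is positive throughout. Stars of barycenters of distinct simplices of equal dimension are disjoint. Pulling back gives an open cover $V_0,\dots,V_r$ of $M(K)$. Each $V_i$ is a finite disjoint union of open *patches*, and each patch lies in some $U_\xi$.

*Step 3: $\ell$ signs choose a color.* Relabel the $V_i$ by words in $\{+,-\}^\ell$, using empty sets for spare words. For a shorter word $w$, let $V_w$ be the union over its extensions. We construct closed sets $D_w\subset V_w$, starting from $D_\emptyset=M(K)$.

The closed sets $D_w\setminus V_{w-}$ and $D_w\setminus V_{w+}$ are disjoint. Choose a nonzero bounded $h_w\in K$ that is positive on the first and negative on the second. Then

$$
D_{w\pm}=D_w\cap\{\pm h_w\ge0\}\subset V_{w\pm}.
$$

For $w$ of length $\ell$, let $X_w\subset X(K)$ be defined by the $\ell$ inequalities $w_i\,h_{w_1\cdots w_{i-1}}>0$. These sets partition $X(K)$, and $\lambda(X_w)\subset D_w$.

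*Step 4: the cells.* For each $w$ of length $\ell$ and each patch $V$ of $V_w$, fix $\xi$ with $V\subset U_\xi$. For each index $j$ belonging to this $\xi$, take the orderings $P'$ of $F_j$ such that

$$
P'|_K\in X_w,\qquad g_{j1},\dots,g_{j\kappa}>0,\qquad \lambda(P'|_K)\in V,\qquad o_j>0.
$$

The first two conditions consist of $\ell+\kappa$ inequalities. The set $V\cap D_w$ is clopen in $D_w$, and $o_j$ has no zero above $V$. So the last two conditions define a clopen subset of the places above $D_w$. We obtain $(\kappa+\ell)$-cells, and they form a selection by Step 1. □

**Lemma 2.** *If $d\ge1$ and there is a selection by $k$-cells, then there is a regular identifying system with $d$ equations and at most $\min\{r,k+1\}$ inequalities.*

**Proof.** Let $(F_j,z_j,W_j)$ be the nonempty cells. We move their branches slightly along the fibers, so that they become algebraically distinct.

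*Step 1: uniform neighborhoods.* By Noether normalization, a generic real linear map $\pi=(\pi_1,\dots,\pi_d)$ has finite fibers on $\mathcal Z$. It is also nonsingular on the tangent space at each $z_j$. Fix such a map.

Suppose that a first-order property of $\rho$, with parameters in $F_j$, holds in each real closure of $F_j$ for all small $\rho>0$. Then a single $\rho\in F_j$ is positive and has the property in all of them. Indeed, a real closure is algebraic over $F_j$, so the property holds there on $(0,a^2]$ for some nonzero $a\in F_j$. By (F1) and compactness, finitely many such $a_i$ serve all orderings. Take $\rho=(\sum_i a_i^{-2})^{-1}$.

Apply this observation twice, together with the semialgebraic inverse function theorem. We obtain $\rho_j,\varepsilon_j\in F_j$, positive in every ordering, such that in every real closure $R$ of $F_j$:

(a) $\pi$ is injective and nonsingular on $\{\theta\in\mathcal Z(R):|\theta-z_j|\le2\rho_j\}$;

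(b) the image of $\{\theta\in\mathcal Z(R):|\theta-z_j|<\rho_j\}$ contains the closed ball of radius $\varepsilon_j$ about $\pi(z_j)$.

*Step 2: the equations.* Choose a nonzero generator $u_j$ of $F_j$ over $K$. If the minimal polynomial of $u_j/\varepsilon_j$ has coefficients $c_i$, then $|u_j/\varepsilon_j|\le1+\sum_i(1+c_i^2)$ in every ordering. Dividing $u_j$ by this element of $K$, we may assume $|u_j|\le\varepsilon_j$ in every ordering.

For all but finitely many real $c\in(0,1)$, the element $\tau_j=\pi_1(z_j)+cu_j$ also generates $F_j$. Choose these constants successively so that the minimal polynomials $\psi_j$ of the $\tau_j$ are distinct. This is where $d\ge1$ is used.

The Chinese remainder theorem gives polynomials $q_2,\dots,q_d$ over $K$ with $q_i(\tau_j)=\pi_i(z_j)$ for all $j$. Impose

$$
\prod_j\psi_j(\pi_1(\theta))=0,\qquad \pi_i(\theta)=q_i(\pi_1(\theta))\quad(2\le i\le d). \tag{5}
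$$

A solution in $\mathcal Z(R_P)$ determines an index $j$ and an embedding $\tau_j\mapsto\pi_1(\theta)$, hence an ordering $P'$ of $F_j$ above $P$. By (a) and (b), each pair $(j,P')$ has exactly one *near* solution, with $|\theta-z_j|<\rho_j$. Its other solutions satisfy $|\theta-z_j|>2\rho_j$.

Accept a solution if it is near and $P'\in W_j$. Since the cells form a selection, exactly one solution is accepted for each $P\in S$.

*Step 3: the inequalities.* Equations (5) define finitely many closed points $\zeta$ of $\mathcal Z$. Each residue field $K_\zeta$ contains the corresponding $F_j$. In every ordering of $K_\zeta$, the element $|\theta-z_j|^2/\rho_j^2$ is below $1$ or above $4$. Nearness is therefore a clopen condition on $M(K_\zeta)$, and the accepted orderings of $K_\zeta$ form a $k$-cell.

By (F2), the clopen condition in a $k$-cell is expressed by one further inequality. With (F4), the accepted orderings are thus defined by $\min\{r,k+1\}$ inequalities in each $K_\zeta$. The map $K[\theta]\to\prod_\zeta K_\zeta$ is surjective, so the same number of polynomials in $K[\theta]$ serves all $\zeta$ at once.

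Clear the denominators of the coefficients by squares, substitute $y=\Phi(\theta)$, and multiply by even powers of $Q$. This gives real polynomials with the same signs on every $\mathcal Z(R_P)$. By (3), the resulting system is identifying.

Finally, $\prod_j\psi_j$ has simple roots, and $\pi$ is nonsingular at accepted solutions. The differentials of (5) are therefore independent along the fiber at these solutions. Regularity follows by (F1). □

Lemmas 1 and 2 prove Theorem 1(ii).

## 5. Constraints for models with symmetry

The *2-rank* $\operatorname{rk}_2G$ of a group $G$ is the largest $k$ such that $G$ contains $(\mathbb Z/2)^k$.

**Theorem 2.** *Let $G\subset O(n)$ be compact, possibly finite, and suppose that some point of $\mathbb R^n$ has trivial stabilizer. Let $\theta=(v,t)\in\mathbb R^n\times\mathbb R^s$, and let $\Phi$ list generators of the $G$-invariant polynomials in $v$. Then $d=\dim G+s$ and $\kappa=\operatorname{rk}_2G$. Hence $b^*\ge\operatorname{rk}_2G$, and if $d\ge1$, then*

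$$
b^*\le\operatorname{rk}_2G+\lceil\log_2(r+1)\rceil+1.
$$

The codimension count below parallels Bröcker's description of orbit spaces [5]. For our purpose we must also show that one branch lifts all realized orthants of a corner.

We use the henselization $K^h$ of $K$ at a place $\xi$ [8]. Its orderings correspond to $\Omega_\xi$. Each finite orderable extension $K_1$ of $K^h$ has exactly one real place and satisfies Hensel's lemma. Consequently, if $\mathcal Z(K_1)\ne\emptyset$, the orderings in $\Omega_\xi$ that extend to $K_1$ form a liftable subspace.

**Proof.** Recall that $G$ is a real algebraic set and that its invariant polynomials separate orbits. At a point with trivial stabilizer, the common kernel of their differentials is the tangent space of the orbit (see [14]). Such points form an open set, so $d=\dim G+s$.

Let $v_0$ have trivial stabilizer. For each vector $u$, approximate the map $gv_0\mapsto gu$ by a polynomial map and average over $G$. This produces $n$ equivariant polynomial maps $\mathbb R^n\to\mathbb R^n$ that are independent at $v_0$. Gram–Schmidt orthogonalization, with denominators cleared, turns them into nonzero, pairwise orthogonal, equivariant polynomial maps $f_1,\dots,f_n$. The invariants $\Delta_i=|f_i|^2\in K$ are positive on $S$.

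(i) *We show that $\kappa\le\operatorname{rk}_2G$.* Let $P\in S\cap\Omega_\xi$ and $R=R_P$, and put

$$
K_1=K^h(\sqrt{\Delta_1},\dots,\sqrt{\Delta_n})\subset R.
$$

Take $(v^*,0)\in\mathcal Z(R)$. The matrix $U^*$ with columns $f_i(v^*)/\sqrt{\Delta_i}$ is orthogonal, so it has a limit $\bar U\in O(n)$. Moreover $v^*=U^*a$, where $a_i=\langle v^*,f_i(v^*)\rangle/\sqrt{\Delta_i}$ belongs to $K_1$.

Let $\Psi$ list generators of the invariants of $G$ acting on matrices by left multiplication, chosen homogeneous in each column. Then $\Psi(U^*)$ has entries in $K_1$, all with finite limits. Choose a real affine subspace $A$ through $\bar U$ that is complementary to the tangent space of $G\bar U$. By the implicit function theorem, there is $g\in G(R)$ such that $U=gU^*$ lies in $A$ and has limit $\bar U$.

The stabilizer of $\bar U$ is trivial, so the equations $U\in A$, $\Psi(U)=\Psi(U^*)$ have a Jacobian of full column rank at $\bar U$. Apply Hensel's lemma to a nonsingular square subsystem. That subsystem has a solution over $K_1$ with limit $\bar U$, and only one such solution over $R$. Hence $U$ has entries in $K_1$. With $z=Ua=gv^*$, we get $(z,0)\in\mathcal Z(K_1)$.

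Thus $\Omega_\xi\cap\{\Delta_1,\dots,\Delta_n>0\}$ is liftable, and it equals $S\cap\Omega_\xi$. Write $E=\operatorname{Gal}(K_1/K^h)\cong(\mathbb Z/2)^c$. Since $c$ of the square roots generate $K_1$, this subspace has codimension at most $c$.

It remains to embed $E$ in $G$. Each $\sigma\in E$ changes the square roots by a diagonal sign matrix $J_\sigma$. The points $z$ and $\sigma(z)$ have the same invariants, so $\sigma(z)=g_\sigma z$ for some $g_\sigma\in G(R)$. It follows that $\sigma(U)=g_\sigma UJ_\sigma$. Since $\sigma$ fixes the only real place of $K_1$, taking limits gives $\bar UJ_\sigma\bar U^{-1}\in G$. This is an injective homomorphism, so $c\le\operatorname{rk}_2G$.

(ii) *We show that $\kappa\ge\operatorname{rk}_2G$.* Let $E\cong(\mathbb Z/2)^k$ be a subgroup of $G$, and choose orthonormal coordinates in which it is diagonal. Let $\xi$ be the restriction to $K$ of the lexicographic place of $\mathbb R(v)$. The lexicographic orderings restrict to elements of $S$, so $S\cap\Omega_\xi\ne\emptyset$.

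The group $E$ acts on the monomial $v^\mu$ by a character $\chi_\mu$. Elements of $K$ are invariant, so $\chi_\mu=1$ for $\mu\in\Gamma_\xi\subset\mathbb Z^n$.

Let $\bar f_i\,v^{\mu_i}$ be the dominant term of $f_i$. The vectors $\bar f_i$ form an orthogonal basis, and $E$ acts on $\bar f_i$ by $\chi_{\mu_i}$. Since the action is faithful, $k$ of these characters are independent. The corresponding $\Delta_i$ have valuations $2\mu_i$, and these are independent modulo $2\Gamma_\xi$. Indeed, $\sum_{i\in I}2\mu_i\in2\Gamma_\xi$ would imply $\prod_{i\in I}\chi_{\mu_i}=1$.

By (F3), the nonempty set $S\cap\Omega_\xi$ lies in a subspace of codimension $k$. Hence $\kappa\ge k$. The bounds on $b^*$ now follow from Theorem 1. □

**Example 1** (*The worst case*). For $\Phi=(\theta_1^2,\dots,\theta_r^2)$ on $\mathbb R^p$, we have $G=\{\pm1\}^r$ and $b^*=r$. A regular identifying system needs $p$ constraints, so the total in Theorem 1 is sharp.

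**Example 2** (*Covariance factorization*). Let $\Phi(A)=AA^{\mathsf T}$ for $n\times n$ matrices $A$. The group $O(n)$ contains $\{\pm1\}^n$. The Cholesky normalization uses $n(n-1)/2$ equations and $n$ sign constraints. Thus $b^*=n$: no choice of polynomial equations can save a single inequality.

**Example 3** (*Tanh networks*). With one hidden layer of $n$ units, generic equivalence consists of permutations and sign changes of the units [20]. This group contains $\{\pm1\}^n$, so $b^*\ge n$. Requiring the biases to be positive and increasing [7] attains the bound.

**Example 4** (*The damped RBF network*). For (1), we have $G=S_n$ and $t=\alpha$. The 2-rank of $S_n$ is $\lfloor n/2\rfloor$. Disjoint transpositions attain it, and an orbit of size $2^a$ contributes at most $a\le2^a/2$ to the rank of an elementary abelian 2-subgroup.

For the upper bound, it suffices to constrain $t$ and the first coordinates of the $v_i$, which are generically distinct. This smaller model has rank $n$. Hence one equation suffices, and

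$$
\lfloor n/2\rfloor\le b^*\le\lfloor n/2\rfloor+\lceil\log_2(n+1)\rceil+1. \tag{6}
$$

For $n=1000$, ordering the units takes 999 inequalities, whereas $500\le b^*\le511$.

The next result shows that the logarithm in Theorem 1 reflects a global obstruction.

**Theorem 3.** *For every $m\ge1$ there is an algebraic model with $d=1$, $r=2^m-1$, $\kappa=0$ and $b^*=m$. For these ranks, the additive term in Theorem 1 is within one of the best possible.*

**Proof.** Put $n_i=2^{i-1}$ for $1\le i\le m$. The parameters are $v_i\in\mathbb R^{n_i}$ and one further number $t$. Let $s_i\in S^{n_i}$ be the inverse stereographic image of $v_i$, and let $\Phi=(s_is_i^{\mathsf T})_{i\le m}$.

The field $L=\mathbb R(v_1,\dots,v_m)$ is Galois over $K$. Its group $G=\{\pm1\}^m$ acts antipodally on the spheres, and hence freely on $M(L)$. The generic fiber is the affine line over $L$.

At any place of $K$, each matrix $s_is_i^{\mathsf T}$ has a diagonal entry with a finite positive limit. The square roots of these entries generate $L$ and lie in $K^h$. So every $\Omega_\xi$ is liftable, and $\kappa=0$. Setting $t=0$ and making the first coordinate of each $s_i$ positive shows that $b^*\le m$.

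Suppose that an identifying system has $b<m$ inequalities. Consider the orderings of $L$ for which $(v,t)$ is feasible for some $t$ in the real closure. They form a clopen set meeting every $G$-orbit. Its image $D\subset M(L)$ is closed and meets every orbit.

At most $2^b$ sets on the left of (4) are nonempty, and each belongs to a single place of $L$. Thus $D$ contains at most $2^b$ of the $2^m$ points of any orbit. By compactness, some closed set $D'$ disjoint from $D$ also meets every orbit. By (F2), some bounded $u\in L$ is positive on $D$ and negative on $D'$. In particular, $u$ is nonconstant on every orbit.

Equivariant resolution of singularities [3] gives a smooth projective $G$-variety $Y$, with a birational morphism to the product of the spheres, on which $u$ is a morphism to the projective line. Each real point of $Y$ is the center of a real place. So $u$ is finite on $Y(\mathbb R)$ and nonconstant on its orbits. It therefore defines a nowhere zero section of the rank-$r$ bundle over $Y(\mathbb R)/G$ associated with the representation $\mathbb R^G/\text{constants}$.

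We finish with a standard characteristic class computation (compare [9]). The bundle is pulled back from $\prod_i\mathbb{RP}^{n_i}$, whose mod 2 cohomology is $\mathbb F_2[\omega_1,\dots,\omega_m]/(\omega_i^{n_i+1})$. By the Moore determinant identity, its top Stiefel–Whitney class there is

$$
\prod_{\emptyset\ne I\subset\{1,\dots,m\}}\ \sum_{i\in I}\omega_i
=\det\big(\omega_i^{2^{j-1}}\big)_{i,j}
=\omega_1^{n_1}\cdots\omega_m^{n_m}\ne0.
$$

The map $Y(\mathbb R)/G\to\prod_i\mathbb{RP}^{n_i}$ is a generically bijective map of closed $r$-manifolds, so its degree is one modulo 2. The class remains nonzero after pullback. This contradicts the existence of a nowhere zero section. □

## 6. An obstruction for models without parameter redundancy

Consider an additive GCNN with $m$ outputs. It consists of a physical peak, with location $\alpha$ and nonnegative amplitudes, and an RBF network with $n\ge1$ units:

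$$
f(x,\theta)=(a_1^2,\dots,a_m^2)\,e^{-(x-\alpha)^2}+\sum_{j=1}^n w_j\,e^{-(x-c_j)^2},\qquad w_j\in\mathbb R^m. \tag{7}
$$

A generic function determines its $n+1$ peaks and their amplitude vectors up to order. The model is therefore algebraic with finite generic fibers, and $d=0$.

**Theorem 4.** *Let $m>n!$. Let $C$ be the solution set of finitely many conditions $g=0$, $g\ne0$, $g>0$ or $g\ge0$, with each $g$ real analytic on $\mathbb R^p$. Suppose that almost every parameter of (7) is equivalent to a point of $C$. Then all parameters in some nonempty open set are equivalent to two points of $C$ with different values of $\alpha$. In particular, $b^*=\infty$.*

**Proof.** Consider the functions $\sum_{j=0}^n y_j e^{-(x-z_j)^2}$ with

$$
z_j=j+t_j,\qquad y_{jk}=\epsilon_{jk}t_{jk}.
$$

The sign vectors $\epsilon_0,\epsilon_1\in\{\pm1\}^m$ vary, while $\epsilon_{jk}=-1$ for $j\ge2$. Each variable $t_\nu$ ranges over $(s^{\omega_\nu},2s^{\omega_\nu})$. Here the $\omega_\nu$ are positive and linearly independent over $\mathbb Q$, and $s>0$ is small. We regard $\{\pm1\}^m$ as a vector space over $\mathbb F_2$ with origin $\mathbf 1=(1,\dots,1)$.

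Take $\epsilon_0=\mathbf 1$. A representation with $\alpha=z_0$ is specified by one of $n!$ assignments of the other peaks to network units, and by signs $\delta_k$ with $a_k=\delta_k\sqrt{t_{0k}}$.

Fix an assignment, and expand each constraint function $g\not\equiv0$ at the limit of these parameters as $s\to0$. The local coordinates have orders $s^{\omega_\nu}$ or $s^{\omega_\nu/2}$, with rationally independent exponents. So one monomial dominates, uniformly in $t$. For small $s$, the sign of $g$ is therefore a fixed sign times a product of entries of $(\delta,\epsilon_1)$.

The feasible pairs $(\delta,\epsilon_1)$ thus form an affine subspace or the empty set, independently of $t$. The same is true of their projection to $\epsilon_1$. Hence the set $T$ of those $\epsilon_1$ that admit a feasible representation with $\alpha=z_0$ is a union of at most $n!$ affine subspaces.

If $\epsilon_1\ne\mathbf 1$, only peak $0$ can be physical. These functions come from an open set of parameters, so the hypothesis gives $\epsilon_1\in T$.

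Suppose that $\mathbf 1\notin T$. Then each of the subspaces lies in a hyperplane on which some linear form equals $1$. There are fewer than $m$ such forms, so they have a common zero other than the origin. That zero lies outside $T$, a contradiction.

Thus every function with $\epsilon_0=\epsilon_1=\mathbf 1$ has a feasible representation with $\alpha=z_0$. Exchanging peaks $0$ and $1$ shows that it also has one with $\alpha=z_1$. □

**Example 5.** For $n=1$ and $m=2$, model (7) has six parameters. Write $w_1=(w,w')$. A unique representative is obtained by requiring $a_1,a_2>0$ together with one of three alternatives:

$$
w<0;\qquad w>0,\ w'<0;\qquad w>0,\ w'>0,\ \alpha<c_1.
$$

By Theorem 4, no single analytic system can do the same. If we add a seventh parameter $t$ that has no effect on the output, Theorem 1 applies. Concretely, we can impose $(t-1)(t-2)(t-3)=0$ and interpolate the three lists of inequalities in $t$. The redundant direction records which alternative is in force.

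## 7. Conclusion

Every parameter redundant algebraic model can be identified almost everywhere by $p-r$ polynomial equations and at most $r$ polynomial inequalities. The corner number determines the least number of inequalities up to an additive logarithm, which is unavoidable in general. Without redundancy, the corresponding existence statement fails for a small hybrid network.

Identifying constraints choose a representative of each function. They recover the true physical parameter only if that parameter satisfies them. The lower bounds therefore apply to all prior knowledge of the form (2) that excludes almost no function. The upper bounds are existence results, and the constraints they produce need not have a physical interpretation.

Two directions remain open:

- The construction gives no useful bound on degrees. It would be valuable to know how the number of constraints trades against their degree, and whether the lower bound in (6) is exact.
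- For $d=0$, we have no general criterion for the existence of an identifying system. Equivalences that are not described by a rational map, such as the positive rescalings of ReLU networks, also lie outside the present framework.
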